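# The Price of Uncalibrated Provenance: Minimax Regret for Shadow Evaluation up to Constant Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A shadow evaluation compares an alternative action with the one served, and a provenance tag hints at whether both were scored on the same request. Anonymous (2026) bounded the minimax regret for $N$ actions through the spectrum $\mathsf H(s)=\mathbb E[1/(s+Z)]$, where $Z$ is the resampling probability given the tag. Those bounds leave a logarithmic gap for a known channel, and a larger one when only the order of the tags is known. We close both gaps with one policy. It takes only $N$, the horizon and the budget as inputs, and it attains the known-channel minimax regret up to a universal constant. We also determine how much order is needed. If $Z$ is an unknown function of the tag with $K$ monotone pieces, the minimax rate is obtained by raising the comparison-noise scale at gap $\varepsilon$ to at least $\varepsilon\sqrt{K/N}$. The same policy attains this rate for every $K$ and every spectrum, and we prove a matching lower bound. Ignorance of the calibration therefore costs only a constant factor for $K=O(N)$, and this range cannot be enlarged.

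## 1 Introduction

A system that serves one of $N$ models can spend part of its budget scoring a second model on the side. When both see the same request, the difference of their scores may be far less noisy than either score. When the second model is given a different request, that advantage is lost. Logs often provide only a tag correlated with which case occurred.

Anonymous (2026) formalized this problem for horizon $T$ and shadow budget $B$. With $Z$ the probability of resampling given the tag, that work introduced the spectrum

$$\mathsf H(s)=\mathbb E\Big[\frac1{s+Z}\Big]\tag{1}$$

and a resolution function $e$ derived from it. Its main theorem places the minimax regret, up to constants, between

$$T\min\{1,\sqrt{N/T},\,e(N/B)\}\quad\text{and}\quad T\min\{1,\sqrt{N/T},\,e(N\log(2N)/B)\}.$$

The upper bound requires the value of $Z$ at every tag, the distribution of $Z$, and the noise parameters of the losses. For a policy that knows only which tags are cleaner, the guarantee replaces $\log(2N)$ by a factor of order $\log^2T\log(NT)$. This can exceed the whole benefit of provenance. For uniform $Z$, the known-channel rate is $\sqrt{T/\log T}$, while the order-only guarantee is $\sqrt{T\log T}$. Even a global order may be unavailable, as when several workers each report their own confidence score. This leads to the question:

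*How much must a learner know about its tags to obtain their full decision value?*

Our approach avoids estimating $Z$. The learner marks tags at which the two scores disagreed, and it weights each new comparison by the rank distance to the nearest mark. Intuitively, marks are sparse where comparisons are clean, so this distance acts as an inverse variance. Formally, each new mark reduces the sum of all distances by enough to pay for its own squared weight. No confidence intervals or union bounds enter the policy.

### 1.1 Overview of Our Results

**The minimax rate, attained from order alone.** For every channel, the minimax regret is $\Theta(T\min\{1,\sqrt{N/T},e(N/B)\})$ with universal constants. One policy attains this rate for all ordered channels and all noise parameters simultaneously. It does not need to know which end of the order is clean.

**The exact cost of incomplete order.** For channels with $K$ monotone pieces, we determine the minimax regret up to universal constants, jointly in $N,T,B,K$, the noise parameters and the spectrum. The same policy is optimal without knowing $K$ or the pieces.

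**Unknown labels and identification.** With $K$ labels of unknown meaning and clean mass at least one half, the full-budget regret under a linear Bernstein condition with constant $v$ is $\Theta(\min\{T,\sqrt{NT},vN+\sqrt{KN}\})$. We also attain the earlier necessary condition for best-action identification up to a constant.

**Related work.** Appendix A.2 compares theorems and credits the tools we use.

## 2 Settings and Preliminaries

We use the model of Anonymous (2026). Fix integers $N\ge2$ and $T\ge1$, a budget $0\le B\le T$, and let $\overline B=\max\{B,1\}$. Requests carry independent loss vectors $Y\in[0,1]^N$ with law $P$. Write

$$\mu_a=\mathbb EY_a,\qquad \Delta_a=\mu_a-\min_b\mu_b,\qquad q_{ab}=\mathbb E(Y_a-Y_b)^2 .$$

In round $t$, the policy picks a production action $A_t$ and, optionally, a different shadow action. Without a shadow, it observes one draw from the marginal $P_{A_t}$. With a pair $(a,b)$, it observes a fresh tag $C$, whose law does not depend on the past or the pair. It also observes scores $(\widetilde Y_a,\widetilde Y_b)$ with conditional law

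$$(1-\zeta(C))P_{ab}+\zeta(C)\,P_a\otimes P_b .$$

The tag law and the function $\zeta$ form the *channel*. Its contamination is $Z=\zeta(C)$, with distribution function $G$ and spectrum (1). The conditional law gives

$$\mathbb E[\widetilde Y_a-\widetilde Y_b\mid C]=\mu_a-\mu_b,\qquad \mathbb E[(\widetilde Y_a-\widetilde Y_b)^2\mid C]\le q_{ab}+\zeta(C).\tag{2}$$

**Definition 1.** A *modulus* is a concave nondecreasing function $S:[0,1]\to[0,1]$ with $S(\varepsilon)\ge\varepsilon$. We write $P\in\mathcal V(S)$ if some optimal action $a_*$ has $q_{aa_*}\le S(\Delta_a)$ for all $a$.

The paired Bernstein class $\mathcal V_\gamma(v,\nu)$ of the earlier work is the case $S(\varepsilon)=\min\{1,v\varepsilon^{2-\gamma}+\nu\}$, with $\gamma\in[1,2]$, $v\ge1$ and $\nu\in[0,1]$.

The regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{A_t}$. For a set $\mathcal Z$ of channels, $\mathfrak R(S,\mathcal Z)$ denotes the minimax regret over $\mathcal V(S)\times\mathcal Z$. The infimum is over policies that use at most $B$ shadows in expectation in each of these environments. Such policies may depend on $S$ and $\mathcal Z$.

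We use one external regret bound. With losses in $[0,1]$ and horizon $n\ge N$, the production-only algorithm MOSS has regret at most $40\sqrt{Nn}$ (Audibert & Bubeck, 2009; Lattimore & Szepesvári, 2020, Theorem 9.1). Since gaps are nonnegative, the bound also holds if MOSS is stopped early.

## 3 Learning with Weighted Paired Feedback

We first describe the action learner, leaving the comparison weights unspecified. It combines the difference estimator of Thune & Seldin (2018) with Tsallis mirror descent and square-root exploration (Avner et al., 2012; Rouyer & Seldin, 2020).

Fix $h\ge1$, put $\eta=1/(4h\sqrt N)$, and let $p_1$ be uniform on $[N]$. In round $t$, draw $A_t\sim p_t$ and $J_t\sim\pi_t$ independently, where

$$\pi_{t,a}=\frac12\Big(p_{t,a}+\frac{\sqrt{p_{t,a}}}{\sum_b\sqrt{p_{t,b}}}\Big).$$

Serve $A_t$, shadow $J_t$, and set $D_t=\widetilde Y_{J_t}-\widetilde Y_{A_t}$. If $J_t=A_t$, make no shadow call and set $D_t=0$. For the analysis, such a round still has a fresh, unobserved tag $C_t$.

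Let $w_t\in[0,h]$ be a weight determined by the past and the current tag. Define

$$z_{t,a}=\frac{\mathbf 1\{J_t=a\}\,w_tD_t}{\pi_{t,a}},\qquad \xi_t=\frac{p_{t,J_t}^{3/2}D_t^2}{\sqrt N\,\pi_{t,J_t}^2}.$$

The next distribution $p_{t+1}$ minimizes $\eta\langle p,z_t\rangle+\mathcal B(p,p_t)$ over the simplex, where

$$\mathcal B(p,p')=\sum_a\frac{(\sqrt{p_a}-\sqrt{p'_a})^2}{\sqrt{p'_a}}.$$

Write $g_t=\sum_ap_{t,a}\Delta_a$, and let $p_*$ be the point mass at $a_*$.

**Proposition 1 (Weighted comparisons).** *On every path, $0\le\xi_t\le1$, and for every $\tau$,*

$$\sum_{t\le\tau}\langle p_t-p_*,z_t\rangle\le8Nh+\frac1{2h}\sum_{t\le\tau}w_t^2\xi_t.\tag{3}$$

*If $P\in\mathcal V(S)$, then*

$$\mathbb E[\langle p_t-p_*,z_t\rangle\mid\text{past},C_t]=w_tg_t,\qquad \mathbb E[\xi_t\mid\text{past},C_t]\le8S(g_t)+2\zeta(C_t).\tag{4}$$

Appendix B gives the proof. To obtain regret $O(Nh)$, we now need weights with mean of constant order and with $\mathbb E\sum_tw_t^2\xi_t=O(Nh^2)$.

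## 4 Learning with Uncalibrated Provenance

### 4.1 Monotone Pieces and Resolution

**Definition 2.** A channel with real tags has *$K$ pieces* if the real line can be split into at most $K$ intervals on each of which $\zeta$ is monotone. The direction may differ between intervals.

An ordered channel has one piece. An alphabet of $K$ labels, listed in any order, has $K$ pieces. So do the concatenated scores of $K$ workers when each worker's score is monotone in contamination. A known channel on any tag space becomes a one-piece channel when $Z$ itself is used as the tag.

For a modulus $S$ and spectrum $\mathsf H$, define

$$S_K(\varepsilon)=\max\{S(\varepsilon),\,\varepsilon\sqrt{K/N}\},\qquad \mathsf J_K(\varepsilon)=\varepsilon^2\,\mathsf H(S_K(\varepsilon)),\qquad \mathsf J_K(0)=0,$$

$$e_K(u)=\sup\{\varepsilon\in[0,1]:\mathsf J_K(\varepsilon)\le u\},\qquad \rho_K=\min\{1,\sqrt{N/T},\,e_K(N/\overline B)\}.\tag{5}$$

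For $K\le N$ we have $S_K=S$. In that range $\rho_K=\rho_1$, and $e_K$ is the function $e$ of Anonymous (2026).

### 4.2 Spacing-Weighted Learning

The policy uses tags only to compare them with one another. It breaks ties by attaching an independent uniform number to each tag.

**One stage.** A stage has an integer parameter $h\ge1$. Put $n=Nh^2$. The stage uses no earlier data and has two parts.

1. *Reference part.* For $2n-1$ rounds, serve according to MOSS with horizon $2n-1$, and shadow any other action. Sort the resulting tags. Those of even rank cut the tag order into cells $1,\dots,n$.

2. *Learning part.* Add two fictitious cells $0$ and $n+1$, and mark them. Start the learner of Section 3. Before its round $t$, compute
$$d_{t,j}=\min\{h,\ \min_{i\text{ marked}}|j-i|\},\qquad \Phi_t=\sum_{j=1}^nd_{t,j}.$$
If the current tag falls in cell $j$, use the weight
$$w_t=n\,d_{t,j}/\Phi_t.\tag{6}$$
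Then draw $\chi_t\sim\mathrm{Bernoulli}(\xi_t)$, and mark cell $j$ if $\chi_t=1$. The stage *expires* as soon as $\Phi_{t+1}<n$.

We have $\Phi_1\ge n$, so every weight used lies in $[0,h]$.

**The full policy.** Let $m=\lfloor B\rfloor$. If $m=0$ or $N>T$, run MOSS. Otherwise put $\varepsilon_r=N2^r/m$, and let $\bar r$ be the least integer $r\ge0$ with $\varepsilon_r>\sqrt{N/T}$. Run stages $r=0,\dots,\bar r-1$ with $h=2^r$, starting each when its predecessor expires. No stage continues beyond round $m$.

- If all these stages expire, or $\bar r=0$, use a fresh copy of MOSS with horizon $T$ for the remaining rounds.
- Otherwise, in each round after $m$, serve $A_i$ for an independent uniform index $i\in[m]$.

Shadows occur only in the first $m$ rounds, so the budget holds on every path.

### 4.3 Minimax and Adaptive Guarantees

**Theorem 1 (One policy for all channels).** *There is a universal constant $c_2$ with the following property. For every $K\ge1$, every $K$-piece channel, every modulus $S$ and every $P\in\mathcal V(S)$, the spacing-weighted policy satisfies*

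$$R_T\le c_2\,T\rho_K.$$

*Its only inputs are $N,T,B$, and it makes at most $\lfloor B\rfloor$ shadow calls.*

A stage costs $O(Nh)$ in expected regret, whatever the channel. Once $Nh/m$ exceeds a constant multiple of $e_K(N/m)$, the stage expires with probability at most $1/4$. The stage costs then sum geometrically. Appendices C.2–C.5 prove these claims.

The proof uses the conditional score law only through (2). For an arbitrary $\zeta$, the theorem therefore also holds with the spectrum of any $K$-piece function $\tilde\zeta$ satisfying $\zeta\le\tilde\zeta\le1$.

To express uncertainty about calibration, fix a contamination law $G$ with spectrum $\mathsf H$. Let $\mathcal Z_K(G)$ be the set of $K$-piece channels whose spectrum is at least $\mathsf H(s)/2$ for all $s>0$. Each member, if known to the learner, would permit regret $O(T\rho_1)$.

**Theorem 2 (Minimax regret).** *There is a universal constant $c_1>0$ such that the following hold for all $N,T,B$ and every modulus $S$.*

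*(a) For every single channel $\mathrm{ch}$, on any tag space,*

$$c_1T\rho_1\le\mathfrak R(S,\{\mathrm{ch}\})\le c_2T\rho_1.$$

*(b) For every $G$ and every $K\ge1$,*

$$c_1T\rho_K\le\mathfrak R(S,\mathcal Z_K(G))\le2c_2T\rho_K.$$

*The lower bound in (b) holds even if the learner knows the tag law and the $K$ intervals, and knows that $\zeta$ is nondecreasing on each.*

For Bernstein classes, the lower bound in (a) is due to Anonymous (2026). The upper bound closes the gap in that paper's Theorem 1. For (b), we hide a small contamination in a random subset of the pieces. It is too rare to locate, but it limits the precision of any weighting. Appendices C.6–C.7 prove this for all policies.

### 4.4 Consequences

**Ordered tags.** Fix $N$ and $v$, and take $S(\varepsilon)=\min\{1,v\varepsilon\}$ and $B=T$. The table compares Theorem 1 with the earlier order-only guarantee at failure probability $(T+1)^{-2}$. Each entry in the last column is the known-channel minimax order.

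| Contamination near zero | $\mathsf H(s)$ as $s\downarrow0$ | Anonymous (2026), order only | Theorem 1, order only |
|---|---|---|---|
| $G(0)>0$ | $1/s$ | $\log^3T$ | $1$ |
| $G(z)\asymp z^\alpha$, $0<\alpha<1$ | $s^{\alpha-1}$ | $T^{\alpha/(1+\alpha)}(\log T)^{3/(1+\alpha)}$ | $T^{\alpha/(1+\alpha)}$ |
| $G(z)\asymp z$ | $\log(1/s)$ | $\sqrt{T\log T}$ | $\sqrt{T/\log T}$ |

**Corollary 1 (Labels of unknown meaning).** *Let $S(\varepsilon)=\min\{1,v\varepsilon\}$ with $v\ge1$. Let $\mathcal Z$ consist of all channels on the alphabet $[K]$ with $\mathbb P(Z=0)\ge1/2$. With universal constants,*

$$\mathfrak R(S,\mathcal Z)\asymp\min\Big\{T,\ \sqrt{NT},\ \frac T{\overline B}\big(vN+\sqrt{KN}\big)\Big\}.$$

At full budget and fixed $v$, every member of $\mathcal Z$ permits regret $O(N)$ when known. For $N\le K\le T$, ignorance of the labels raises this to order $\sqrt{KN}$. Thus $K=O(N)$ is the exact range in which calibration is always dispensable.

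The tags lose their whole worst-case advantage at $K\asymp T$. Proposition 4 of Anonymous (2026) showed such a collapse for $K\ge16T^2$, using two actions and labels with $Z\in\{0,1\}$.

**Corollary 2 (Identification).** *Consider a $K$-piece channel and a law $P\in\mathcal V(S)$ with a unique optimum and all other gaps at least $\Delta\in(0,1]$. Let $0<\delta\le1/10$. A policy with inputs $N,T,B,\delta$ returns the optimum with probability at least $1-\delta$ whenever*

$$T+B\,\mathsf H(S_K(\Delta))\ge c_3\,\frac{N\log(1/\delta)}{\Delta^2},$$

*where $c_3$ is universal.*

For $K\le N$, this matches up to a constant the necessary condition (18) of Anonymous (2026), proved there for Bernstein classes and $\Delta\le1/512$. Our guarantee concerns that same gap class. The earlier certificates cost extra logarithms but remain valid outside it.

## 5 Conclusion

The spectrum determines the minimax regret of shadow evaluation up to universal constants, and tag order suffices to attain it. With $K$ monotone pieces, unknown calibration changes the noise scale from $S(\varepsilon)$ to $\max\{S(\varepsilon),\varepsilon\sqrt{K/N}\}$. One policy is optimal for all of these problems. The results concern expected regret for i.i.d. requests. The constants in our proofs are large, and we make no claim about practical performance.

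# Appendix

## A Supplement to Section 1: Roadmap and related work

### A.1 Proof roadmap

Appendix B analyzes the action learner. Appendix C.1 records scaling facts and passes to uniform tags. Appendices C.2–C.4 analyze one stage, and C.5 proves Theorem 1. Appendices C.6–C.7 prove Theorem 2, and C.8 proves the corollaries.

### A.2 Related work and theorem-level comparison

**Imperfect provenance.** Anonymous (2026) is the closest work. We take from it the model, the spectrum and its scaling inequalities, the continuation by a uniformly chosen past action, and the shared-bit family of hard loss laws. Our additions are the spacing weights, their analysis, and the lower bound for unknown calibration. Both of that paper's adaptive policies intersect confidence intervals, which introduces logarithms in $T$. Its order-only policy also relies on threshold subsets, whose precision can fall short of $\mathsf H$ by a logarithm. The weights (6) combine all contamination scales.

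**Two observations per round.** Thune & Seldin (2018) introduced loss-difference estimates with exponential weights and a uniformly chosen second action. Saad & Blanchard (2023) obtain constant regret from limited advice when predictions can be averaged. Tsallis regularization is the standard way to remove $\log N$ from bandit bounds (Audibert & Bubeck, 2009; Abernethy et al., 2015; Zimmert & Seldin, 2021). Querying in proportion to $\sqrt{p}$ is due to Avner et al. (2012), and Rouyer & Seldin (2020) combine decoupled queries with Tsallis regularization. Proposition 1 assembles these tools. Restarting on a second-order statistic appears in Cesa-Bianchi et al. (2007), and adaptation to Bernstein conditions through second-order bounds appears in Koolen et al. (2016).

**Unknown noise levels.** Carroll (1982) and Robinson (1987) show that estimated variance weights are asymptotically efficient in regression. Theorem 1 is a finite-sample statement and allows variances arbitrarily close to zero. Compton & Valiant (2023) and Han et al. (2026) estimate a Gaussian mean under unknown variances without tags. Zhao et al. (2026) obtain harmonic-mean rates when variances are revealed. Bhat et al. (2026) let a bandit learner choose among sources of unknown variance and match the best source up to logarithms and an additive cost. Our learner cannot choose its tag. Finally, without the cap $h$, the potential $\Phi$ is essentially the sum of squared spacings studied by Greenwood (1946).

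## B Supplement to Section 3: Weighted paired feedback

*Proof of Proposition 1.* Since $\sum_b\sqrt{p_{t,b}}\le\sqrt N$, the definition of $\pi_t$ and the arithmetic–geometric mean inequality give

$$\pi_{t,a}\ge\frac{\sqrt{p_{t,a}}}{2\sqrt N},\qquad \pi_{t,a}^2\ge\frac{p_{t,a}^{3/2}}{\sqrt N}.\tag{7}$$

The second inequality yields $\xi_t\le1$. By the first, $y_a=\eta\sqrt{p_{t,a}}\,z_{t,a}$ satisfies $|y_a|\le2\eta h\sqrt N=1/2$.

The function $\mathcal B$ is the Bregman divergence of $-2\sum_a\sqrt{p_a}$. Its slope is infinite at the boundary, so every $p_t$ is positive. First-order optimality and the three-point identity give

$$\eta\langle p_t-p_*,z_t\rangle\le\mathcal B(p_*,p_t)-\mathcal B(p_*,p_{t+1})+\big[\eta\langle p_t-p_{t+1},z_t\rangle-\mathcal B(p_{t+1},p_t)\big].$$

Put $x_a=\sqrt{p_{t+1,a}/p_{t,a}}$. Maximizing over each $x_a$ bounds the bracket:

$$\sum_a\sqrt{p_{t,a}}\,\big[y_a(1-x_a^2)-(x_a-1)^2\big]\le\sum_a\sqrt{p_{t,a}}\,\frac{y_a^2}{1+y_a}\le2\eta^2\sqrt N\,w_t^2\xi_t.$$

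Sum over $t$, use $\mathcal B(p_*,p_1)=2\sqrt N-2$, and divide by $\eta$. This proves (3).

Now condition on the past and the current tag. The actions still have law $p_t\otimes\pi_t$. By (2), the mean of $z_{t,a}$ is $w_t(\mu_a-\langle p_t,\mu\rangle)$, which proves the first part of (4). By (2) and (7), the mean of $\xi_t$ is at most

$$\sum_{a,b}\frac{p_{t,a}^{3/2}}{\sqrt N\,\pi_{t,a}}\,p_{t,b}\,(q_{ab}+\zeta(C_t))\le2\sum_{a,b}p_{t,a}p_{t,b}\,q_{ab}+2\zeta(C_t).$$

The inequality $q_{ab}\le2S(\Delta_a)+2S(\Delta_b)$ and concavity of $S$ finish the proof. □

## C Supplement to Section 4: Uncalibrated provenance

### C.1 Scaling and uniform tags

For $0<c\le1$, concavity and monotonicity give $cS_K(\varepsilon)\le S_K(c\varepsilon)\le S_K(\varepsilon)$. Also $\mathsf H$ is decreasing, $\mathsf H(cs)\le\mathsf H(s)/c$, and $\mathsf H(s)\le1/s$. Hence

$$c^2\mathsf J_K(\varepsilon)\le\mathsf J_K(c\varepsilon)\le c\,\mathsf J_K(\varepsilon),\qquad \mathsf J_K(\varepsilon)\le\varepsilon.\tag{8}$$

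It follows that $\mathsf J_K$ is continuous and strictly increasing, and that

$$e_K(u)\ge\min\{1,u\},\qquad e_K(2u)\le2e_K(u).\tag{9}$$

Let $F$ be the distribution function of a real tag $C$, and let $\theta$ be its uniform tie-breaker. Then

$$U=F(C-)+\theta\,(F(C)-F(C-))$$

is uniform on $(0,1)$. Almost surely, $C=F^{-1}(U)$ and the tie-broken order of tags agrees with the order of their $U$ values. We may therefore analyze the policy with uniform tags $U_t$ and contamination function $f=\zeta\circ F^{-1}$. This function is monotone on each of at most $K$ intervals, and $\mathsf H(s)=\int_0^1(s+f)^{-1}$.

In Appendices C.2–C.4, we condition on the history at the start of a stage. The number of rounds available to the stage is then a fixed number at most $m$. We index the learning rounds by $t=1,\dots,\tau$. The event $\{t\le\tau\}$ is determined before round $t$.

### C.2 The spacing potential

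**Lemma 1.** *On every path, $\sum_{t\le\tau}w_t^2\chi_t\le3n$.*

*Proof.* The map $j\mapsto d_{t,j}$ is 1-Lipschitz, and $d_{t,j}$ is nonincreasing in $t$. Suppose round $t$ marks cell $j$, and write $d=d_{t,j}$. For $|i|<d/2$, cell $j+i$ lies in $[n]$, with $d_{t,j+i}\ge d-|i|$ and $d_{t+1,j+i}\le|i|$. Therefore

$$\Phi_t-\Phi_{t+1}\ge\sum_{i\in\mathbb Z}(d-2|i|)_+\ge d^2/2.$$

For $t<\tau$ we have $\Phi_{t+1}\ge n$, and so

$$w_t^2\chi_t\le2n^2\,\frac{\Phi_t-\Phi_{t+1}}{\Phi_t^2}\le2n^2\Big(\frac1{\Phi_{t+1}}-\frac1{\Phi_t}\Big).$$

These terms sum to at most $2n^2/\Phi_\tau\le2n$. The last round adds at most $h^2\le n$. □

### C.3 Normalization and the cost of a stage

Let $\lambda_j$ be the length of cell $j$ on the uniform scale. Given the past, the mean weight in round $t$ is

$$\alpha_t=\frac n{\Phi_t}\sum_j\lambda_jd_{t,j}.$$

It would equal one if all cells had the same length. The next lemma controls it for all rounds at once.

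**Lemma 2.** *There is a function $\Gamma$ of the reference tags such that $\mathbb E\Gamma\le8$ and $1/\alpha_t\le\Gamma$ for every $t\le\tau$.*

*Proof.* A *run* $Q$ is a nonempty set of consecutive cells in $[n]$. Put $\beta_Q=(n/|Q|)\sum_{j\in Q}\lambda_j$, and define

$$\Gamma=6+\frac1n\sum_{\text{all runs }Q}|Q|\,(\beta_Q^{-1}-6)_+.$$

Fix $t\le\tau$. Let $\mathcal Q$ collect the maximal runs of the level sets $\{j:d_{t,j}\ge i\}$, for $i=1,2,\dots$. A maximal run at level $i$ has value exactly $i$ at its first cell, because $d_t$ is integer valued, 1-Lipschitz and zero at cell $0$. Thus no run occurs at two levels. Moreover,

$$\Phi_t=\sum_{Q\in\mathcal Q}|Q|,\qquad \alpha_t=\sum_{Q\in\mathcal Q}\frac{|Q|}{\Phi_t}\,\beta_Q.$$

Jensen's inequality and $\Phi_t\ge n$ give $1/\alpha_t\le\sum_{Q\in\mathcal Q}(|Q|/\Phi_t)\beta_Q^{-1}\le\Gamma$.

It remains to bound $\mathbb E\Gamma$. The run $[n]$ has $\beta_Q=1$ and contributes nothing. A run of $\ell<n$ cells consists of $2\ell$ of the $2n$ exchangeable spacings of the reference sample. Its length therefore has the law of the $2\ell$-th smallest of $2n-1$ uniform variables. Hence

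$$\mathbb P(\beta_Q\le x)\le\binom{2n-1}{2\ell}\Big(\frac{x\ell}n\Big)^{2\ell}\le(3x)^{2\ell},$$

$$\mathbb E(\beta_Q^{-1}-6)_+\le\int_6^\infty(3/y)^{2\ell}\,dy=\frac{6\cdot4^{-\ell}}{2\ell-1}.$$

There are at most $n$ runs of each size, so $\mathbb E\Gamma\le6+6\sum_{\ell\ge1}4^{-\ell}=8$. □

**Lemma 3.** *The learning part satisfies $\mathbb E\sum_{t\le\tau}g_t\le80Nh$. The whole stage has expected regret at most $140Nh$.*

*Proof.* Condition on the reference part. The coin $\chi_t$ has conditional mean $\xi_t$, so Lemma 1 bounds the expectation of $\sum_{t\le\tau}w_t^2\xi_t$ by $3n$. Proposition 1 then gives

$$\mathbb E\Big[\sum_{t\le\tau}\alpha_tg_t\ \Big|\ \text{reference part}\Big]\le8Nh+\frac{3n}{2h}\le10Nh.$$

Since $g_t\ge0$, Lemma 2 gives $g_t\le\Gamma\alpha_tg_t$. Multiply the display by $\Gamma$ and take expectations to obtain the first claim. The reference part adds at most $40\sqrt{2Nn}\le60Nh$. □

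### C.4 The probability of expiry

We first convert the spectrum into a family of intervals that are unlikely to receive a mark. This is the only step of the upper bound that uses monotonicity.

**Lemma 4.** *For all $s,b>0$, there is a finite family of disjoint intervals $I\subset(0,1)$ such that each satisfies $\int_I(s+f)\le b$, and*

$$\sum_I|I|^2\ge b\,\mathsf H(s)-Kb^2/s^2.$$

*Proof.* Consider one monotone piece. Starting at the end where $f$ is smaller, cut it into consecutive intervals $I_1,\dots,I_k$. Choose them so that $\int_{I_i}(s+f)=b$ for $i<k$, while the last integral is at most $b$.

On $I_{i+1}$, monotonicity gives $s+f\ge b/|I_i|$. Consequently $|I_{i+1}|\le|I_i|$ and

$$b\int_{I_{i+1}}\frac1{s+f}\le|I_i|\,|I_{i+1}|\le|I_i|^2.$$

The first interval has length at most $b/s$, so $b\int_{I_1}(s+f)^{-1}\le b^2/s^2$. Sum over intervals and pieces. □

**Lemma 5.** *Let $\varepsilon=Nh/m\le1$. If $\mathsf J_K(\varepsilon)\ge2^{21}N/m$, the stage expires with probability at most $1/4$.*

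*Proof.* We may assume that the reference part is completed, since otherwise the stage cannot expire.

*Choice of intervals.* Apply Lemma 4 with $s=S_K(\varepsilon)$ and $b=2^{-14}/m$. Since $n=m^2\varepsilon^2/N$ and $s^2\ge\varepsilon^2K/N$,

$$n\sum_I|I|^2\ge2^{-14}\,\frac{m\,\mathsf J_K(\varepsilon)}N-2^{-28}\ge127.$$

Put $x_I=n|I|$, and discard the intervals with $x_I<64$. They contribute at most $64$ to the left side. The remaining family is deterministic and satisfies

$$\sum_Ix_I^2\ge32n,\qquad 64\le x_I\le nb/s\le h.\tag{10}$$

Call $I$ *good* if two conditions hold: no round $t\le\tau$ has both $U_t\in I$ and $\chi_t=1$, and $I$ contains at least $x_I/2$ whole cells.

*Marks.* Jensen's inequality, Lemma 3 and concavity give

$$\mathbb E\sum_{t\le\tau}S(g_t)\le m\,S\Big(\frac1m\,\mathbb E\sum_{t\le\tau}g_t\Big)\le80m\,S(\varepsilon).$$

By (4), the expected number of rounds with $U_t\in I$ and $\chi_t=1$ is at most

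$$640m\,S(\varepsilon)|I|+2m\int_If\le640mb<1/16.$$

*Cells.* Let $X$ count the reference tags in $I$. It is binomial, with mean at least $2x_I-1$ and variance at most $2x_I$. The interval contains at least $\lfloor X/2\rfloor$ cell boundaries, and hence at least $(X-3)/2$ whole cells. By Chebyshev's inequality,

$$\mathbb P(X<x_I+3)\le\frac{2x_I}{(x_I-4)^2}<1/16.$$

*The final potential.* Each interval is thus good with probability at least $7/8$. By Markov's inequality, with probability at least $3/4$ the good intervals carry at least half of $\sum_Ix_I^2$.

A good interval contains $k=\lceil x_I/2\rceil\le h$ consecutive cells that are never marked. Their contribution to $\Phi_{\tau+1}$ is at least

$$\sum_{i=1}^k\min\{i,k+1-i\}\ge k^2/4\ge x_I^2/16.$$

On the event above, (10) gives $\Phi_{\tau+1}\ge n$. The stage has therefore not expired. □

### C.5 Proof of Theorem 1

If $N>T$, then $\rho_K=1$ by (9), and the claim is trivial. If $N\le T$ and $m=0$, then $\rho_K=\sqrt{N/T}$, and MOSS suffices. Assume now that $N\le T$ and $m\ge1$.

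Let $E_r$ be the event that stages $0,\dots,r-1$ all expire. When the policy continues with uniformly chosen past actions, its conditional total regret is $T/m$ times the regret of the first $m$ rounds. On $E_{\bar r}$, MOSS instead adds at most $40\sqrt{NT}$ to the regret of the stages. Lemma 3 therefore gives

$$R_T\le140\,T\sum_{r<\bar r}\varepsilon_r\,\mathbb P(E_r)+40\sqrt{NT}\;\mathbb P(E_{\bar r}).\tag{11}$$

Since $\sum_{r<\bar r}\varepsilon_r\le2\sqrt{N/T}$, we obtain $R_T\le320\sqrt{NT}$.

Next put $\varepsilon=e_K(N/m)$. If $\varepsilon=1$, then $R_T\le T\varepsilon$. Otherwise $\mathsf J_K(\varepsilon)=N/m$, and $\varepsilon\ge\varepsilon_0$ by (8). Let $r_*$ be the least $r$ with $\varepsilon_r\ge2^{21}\varepsilon$, so that $\varepsilon_{r_*}\le2^{22}\varepsilon$.

For $r_*\le r<\bar r$, we have $\varepsilon_r\le1$, and (8) gives $\mathsf J_K(\varepsilon_r)\ge2^{21}N/m$. Lemma 5 then yields $\mathbb P(E_r)\le4^{-(r-r_*)_+}$ for all $r\le\bar r$. Using $\sqrt{NT}<T\varepsilon_{\bar r}$ in (11),

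$$R_T\le140\,T\sum_{r\ge0}\varepsilon_r4^{-(r-r_*)_+}\le420\,T\varepsilon_{r_*}.$$

Finally, $m\ge\overline B/2$ and (9) give $\varepsilon\le2e_K(N/\overline B)$. Together with $R_T\le T$, this proves the theorem with $c_2=2^{32}$. □

### C.6 A testing bound for random channels

Fix $G$ and $K$, and set

$$c_0=2^{-16},\qquad \Delta=c_0\rho_K,\qquad s=\min\{1,8S(\Delta)\},\qquad \sigma=\min\{1/4,S_K(\Delta)\}.$$

Then $s\ge8\Delta$, and

$$T\Delta^2/N\le c_0^2,\qquad \overline B\,\Delta^2\,\mathsf H(\sigma)/N\le c_0.\tag{12}$$

For the second inequality, use (8) if $\sigma=S_K(\Delta)$. If $\sigma=1/4$, use $\mathsf H(\sigma)\le4$ and $\overline B\le T$.

**Loss laws.** For $j\in[N]$, define a law $P^j$ on $\{0,1/2\}^N$ through the signs $y_a=1-4Y_a$. With probability $1-s$, all signs equal one fair sign. With probability $s$, they are independent, $y_j$ has mean $4\Delta/s$, and the others are fair.

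Action $j$ is optimal. Every other action $a$ has gap $\Delta$ and $q_{aj}=s/8\le S(\Delta)$, so $P^j\in\mathcal V(S)$. Let $P^0$ be the same construction with all signs fair.

At contamination $z$, put $\kappa=s+(1-s)z$. Mixing the joint and product laws shows that, under $P^j$, the returned signs of a pair $\{a,j\}$ have mass function

$$\frac{1-\kappa}2\,\mathbf 1\{y_a=y_j\}+\frac\kappa4\Big(1+\frac{4\Delta}\kappa\,y_j\Big).\tag{13}$$

For other pairs, and under $P^0$, the term containing $\Delta$ is absent. We can therefore regard a call as *active* with probability $\kappa$. An inactive call returns a common fair sign. An active call returns independent signs, of which only $y_j$ is biased, with mean $4\Delta/\kappa\le1/2$. The probability of being active depends on neither the pair nor $j$.

**The tape.** Draw a channel $\omega$ from a prior, and let $L=\lfloor16\overline B\rfloor$. Given $\omega$, draw $L$ independent entries $(C_i,X_i)$. Here $C_i$ is a tag, $\kappa_i=s+(1-s)\zeta_\omega(C_i)$, and $X_i\sim\mathrm{Bernoulli}(\kappa_i)$ indicates activity. The $i$th shadow call uses entry $i$.

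**Lemma 6.** *Suppose that $\mathbb P(\omega\in\mathcal Z)\ge15/16$. Let $\mathcal G$ be generated by the tape and some function of $\omega$ and the tape. Suppose that the variables $\{\kappa_i:X_i=1\}$ are conditionally independent given $\mathcal G$, and that*

$$\mathbb E\Big[X_i\,\big(\mathbb E[\kappa_i^{-1}\mid\mathcal G]\big)^2\Big]\le12\,\mathsf H(\sigma)\qquad\text{for all }i\le L.\tag{14}$$

*Then $\mathfrak R(S,\mathcal Z)\ge\Delta T/8$.*

*Proof.* Take an admissible policy and truncate it: when it would make call $L+1$, it instead serves action 1 without shadows until the end. Let $\mathbb P_j$ be the joint law of the data generating $\mathcal G$, the policy's random seed, and the truncated transcript, under $P^j$ and the prior. The data generating $\mathcal G$ have the same law for all $j$, including $j=0$.

Given $\omega$, the tape and the seed, the likelihood of a transcript is a product over rounds. It depends on $\omega$ only through active calls, and the factor for active call $i$ is affine in $\kappa_i^{-1}$. By conditional independence, averaging over $\omega$ given $\mathcal G$ replaces each $\kappa_i^{-1}$ by its conditional mean. Thus, given $\mathcal G$ and the past, an active call $i$ that includes $j$ returns $y_j$ with mean

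$$b_i=4\Delta\,\mathbb E[\kappa_i^{-1}\mid\mathcal G]\le1/2.$$

The relative entropy of a fair sign with respect to a sign of mean $b\in[0,1/2]$ is $-\frac12\log(1-b^2)\le b^2$. A round without a shadow involves one action, whose sign has mean $4\Delta$ if it is optimal. A call involves two actions. The chain rule, (14) and (12) give

$$\frac1N\sum_{j=1}^ND_{\mathrm{KL}}(\mathbb P_0\|\mathbb P_j)\le\frac{16\Delta^2}N\big(T+24L\,\mathsf H(\sigma)\big)\le16c_0^2+6144c_0<\frac18.$$

Let $T_j$ count the rounds that serve $j$. Pinsker's and Jensen's inequalities give

$$\frac1N\sum_j\mathbb E_jT_j\le\frac TN+\frac T4\le\frac{3T}4.$$

The truncated policy therefore has regret at least $\Delta T/4$, averaged over $j$ and $\omega$.

Regret is at most $\Delta T$ on every path, so channels outside $\mathcal Z$ contribute at most $\Delta T/16$ to this average. For a channel in $\mathcal Z$, the budget constraint and Markov's inequality bound the probability of truncation by $1/16$. Undoing the truncation thus loses at most another $\Delta T/16$. Some environment in the class gives the original policy regret at least $\Delta T/8$. □

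### C.7 Proof of Theorem 2

**Upper bounds.** For (a), apply Theorem 1 with the tag $Z=\zeta(C)$. For (b), a channel with spectrum at least $\mathsf H/2$ has resolution function at most $e_K(2u)\le2e_K(u)$, and Theorem 1 applies directly.

For the lower bounds, we verify the hypotheses of Lemma 6. This gives $c_1=2^{-19}$.

**Case 1: $\sigma\le s$.** Take a single channel with contamination law $G$, and let $\mathcal G$ be generated by the tape. Each $\kappa_i$ is then known. Since $\kappa_i\ge\max\{s,\zeta(C_i)\}$, the left side of (14) is

$$\mathbb E[1/\kappa_i]\le2\mathsf H(s)\le2\mathsf H(\sigma).$$

This case always holds for $K=1$, which proves (a).

For (b), let $g=G^{-1}$ be the quantile function. Take the tag $\ell+u$, with $(\ell,u)$ uniform on $[K]\times(0,1)$, and give it contamination $g(u)$. This channel belongs to $\mathcal Z_K(G)$.

**Case 2: $\sigma>s$.** Here $s=8S(\Delta)<\sigma\le S_K(\Delta)$. It follows that

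$$\sigma\le\Delta\sqrt{K/N},\qquad K>64N.$$

Keep the tag law from Case 1, and put $u_0=G(\sigma)$. Call $\{\ell\}\times(0,u_0]$ the *low segment* of piece $\ell$. Draw independent $\omega_1,\dots,\omega_K\sim\mathrm{Bernoulli}(1/4)$, and define

$$\zeta_\omega(\ell+u)=\begin{cases}\omega_\ell\,\sigma,&u\le u_0,\\ g(u),&u>u_0.\end{cases}$$

This function is nondecreasing on each piece, because $g(u)>\sigma$ for $u>u_0$.

*Membership.* If at least half of the $\omega_\ell$ vanish, the spectrum at any $x>0$ is at least

$$\frac{u_0}{2x}+\int_{u_0}^1\frac{du}{x+g(u)}\ge\frac{\mathsf H(x)}2.$$

By Chebyshev's inequality, this condition on $\omega$ fails with probability at most $3/K<1/16$.

*Revealed information.* Let $\mathcal G$ reveal the tape, together with $\omega_\ell$ for each low segment that holds at least two active entries. Given the tape, the $\omega_\ell$ are independent, since the likelihood factors over pieces. The set of revealed indices is a function of the tape, so the unrevealed $\omega_\ell$ remain independent given $\mathcal G$. Each affects at most one active entry. This gives the conditional independence required by Lemma 6.

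*Segment occupancy.* Restricting (1) to $\{Z\le\sigma\}$ gives $u_0\le2\sigma\mathsf H(\sigma)$. By (12),

$$\vartheta:=\frac{Lu_0\sigma}K\le\frac{32\overline B\sigma^2\mathsf H(\sigma)}K\le\frac{32\overline B\Delta^2\mathsf H(\sigma)}N\le32c_0.\tag{15}$$

*Verification of (14).* Fix an entry $i$. Outside the low segments, $\kappa_i$ is known and $\kappa_i\ge g(u)>\sigma$. These tags contribute at most $\int_{u_0}^1du/g(u)\le2\mathsf H(\sigma)$.

Now condition on entry $i$ lying in a given low segment. Let $W\sim\mathrm{Binomial}(L-1,u_0/K)$ count the other entries in that segment. This count is independent of $\omega$. All entries of the segment share one value $\kappa$. It equals $s$ with probability $3/4$, and equals $s+(1-s)\sigma\in[\sigma,2\sigma]$ with probability $1/4$. Given $W$, there are two ways for entry $i$ to contribute.

First, entry $i$ and another entry of the segment may both be active. Given $\kappa$, this has probability at most $W\kappa^2$, and $\kappa$ is then revealed. The contribution is at most $W$, whose mean is at most $\vartheta/\sigma$.

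Second, entry $i$ may be the only active entry of the segment. This has probability

$$A_W=\mathbb E[\kappa(1-\kappa)^W\mid W]\ge\frac\sigma4(1-2\sigma)^W.$$

By Bayes' rule, the posterior mean of $1/\kappa$ on this event is $\mathbb E[(1-\kappa)^W\mid W]/A_W\le1/A_W$. The contribution is therefore at most

$$\frac1{A_W}\le\frac4\sigma(1+4\sigma)^W,$$

where we used $\sigma\le1/4$. Its mean is at most $(4/\sigma)\exp(4\vartheta)$.

The low segments have total probability $u_0$. By (15), the left side of (14) is at most

$$2\mathsf H(\sigma)+\frac{u_0}\sigma\big(\vartheta+4\exp(4\vartheta)\big)\le2\mathsf H(\sigma)+10\mathsf H(\sigma).$$

Lemma 6 now applies. In both cases, all channels used for (b) have the same tag law and the same intervals, and are nondecreasing on each interval. This proves the last assertion of the theorem. □

### C.8 Proofs of the corollaries

*Proof of Corollary 1.* Let $G$ be the point mass at zero, so that $\mathsf H(s)=1/s$. Then $\mathcal Z\subset\mathcal Z_K(G)$, which gives the upper bound $2c_2T\rho_K$.

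In Appendix C.7, this choice of $G$ has $g\equiv0$ and $u_0=1$. Contamination depends only on $\ell$, so the coordinate $u$ can be dropped. The channels counted as members there have clean mass at least $1/2$. Hence the lower bound $c_1T\rho_K$ also holds for $\mathcal Z$.

Solving $\varepsilon^2\le uS_K(\varepsilon)$ gives

$$e_K(u)=\min\Big\{1,\ \max\big\{\min\{\sqrt u,\,vu\},\ u\sqrt{K/N}\big\}\Big\}.$$

At $u=N/\overline B$ we have $\sqrt u\ge\sqrt{N/T}$. Therefore

$$\rho_K=\min\big\{1,\ \sqrt{N/T},\ \max\{vN,\sqrt{KN}\}/\overline B\big\},$$

which gives the stated order. □

*Proof of Corollary 2.* Put $k=\lceil8\log(1/\delta)\rceil$ and $\Delta'=\Delta/(4c_2)$. By (8), $\mathsf J_K(\Delta')\ge\mathsf J_K(\Delta)/(4c_2)^2$. For a large enough universal $c_3$, the hypothesis therefore implies

$$T\ge2kN/\Delta'^2\qquad\text{or}\qquad B\ge2kN/\mathsf J_K(\Delta').$$

In either case $T\ge k$. Run $k$ independent copies of the policy in succession, each with horizon $\lfloor T/k\rfloor$ and budget $\lfloor B/k\rfloor$. For each copy, the rate in (5) is at most $\Delta'$.

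By Theorem 1, a uniformly chosen production action of a copy has expected gap at most $\Delta/4$. It is thus optimal with probability at least $3/4$. Return the most frequent of the $k$ chosen actions. Hoeffding's inequality bounds the error probability by $\exp(-k/8)\le\delta$. □
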